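# The convergence rate of the Nelder-Mead method in two dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case complexity of the standard Nelder-Mead method, with expansion steps, on strictly convex quadratic functions of two variables. From any nondegenerate triangle the method reduces the error by a factor $\varepsilon$ in $O(K_0^2+\log(1/\varepsilon))$ iterations, where $K_0$ is an affine invariant of the initial data, and this order is attained. The main step is to show that the triangles cannot degenerate. For a $C^2$ function of two variables, we prove linear convergence from every nondegenerate triangle close enough to a local minimizer with positive definite Hessian. The bound on the asymptotic rate depends neither on the function nor on the triangle. The absolute constants come from compactness and are not computed.

**Keywords** Nelder-Mead simplex method · Linear convergence · Worst-case complexity

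**Mathematics Subject Classification** 65K10 · 90C56

## 1 Introduction

We study the speed of the Nelder-Mead method [8] for the problem

$$f(p)\to\min\qquad(f:\mathbb R^2\to\mathbb R).$$

We take the standard coefficients and the tie-breaking rules of Lagarias, Reeds, Wright and Wright [6]. The vertices $p_1,p_2,p_3$ are ordered so that their values satisfy $f_1\le f_2\le f_3$. Put $\bar p=(p_1+p_2)/2$ and $p(\theta)=\bar p+\theta(p_3-\bar p)$, and let $f_r=f(p(-1))$ and $f_e=f(p(-2))$. An iteration replaces $p_3$ as follows.

| Step | Condition | New vertex |
|---|---|---|
| Expansion E | $f_r<f_1$ and $f_e<f_r$ | $p(-2)$ |
| Reflection R1 | $f_r<f_1$ and $f_e\ge f_r$ | $p(-1)$ |
| Reflection R2 | $f_1\le f_r<f_2$ | $p(-1)$ |
| Contraction C | $f_r\ge f_2$ | $p(-\frac12)$ if $f_r<f_3$, otherwise $p(\frac12)$ |

The shrink step is omitted because it cannot occur where $f$ is strictly convex [6, Lemma 3.5].

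In 1998 Lagarias et al. [6] proved that the diameters tend to zero for strictly convex functions of two variables with bounded level sets. In the same year McKinnon [7] showed that the limit can nevertheless be nonstationary. He noted that convergence to the minimizer was unknown even for $x^2+y^2$.

In 1999 Kelley [4] obtained stationarity under a sufficient decrease condition. In 2006 Han and Neumann [3] studied the rate on $|p|^2$ when one vertex is already the minimizer.

In 2012 Lagarias, Poonen and Wright [5] proved convergence in the plane for $C^2$ functions with positive definite Hessian and bounded level sets, provided that expansions are removed. Complexity bounds are known for a different method that keeps the simplex regular [1].

Galántai [2] wrote the $k$th simplex as a matrix product. In dimensions up to eight he obtained a geometric rate when certain contracting steps outnumber the others by a sufficient margin. This frequency condition is an assumption on the run, and the limit is not shown to be stationary.

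Our purpose is to derive the balance of the steps from the function itself, and so to obtain a rate. This bears on Wright's question [9] of why the method is often so effective.

Let $p^*$ be a local minimizer with positive definite Hessian. Measure lengths and areas in the norm defined by $\frac12\nabla^2f(p^*)$. Let $V$ be the area of the triangle and $2Z$ the sum of its squared sides, and put

$$G=f_3-f(p^*),\qquad D=f_3-f_1,\qquad K=\frac{D+2Z}{V}.\tag{1}$$

A subscript $k$ on these quantities refers to iteration $k$. The number $K$ is large when the triangle is thin, or small compared with its distance from $p^*$. For nondegenerate initial triangles we prove the following, with absolute constants $C$ and $M$.

- For a strictly convex quadratic, $K_k\le CK_0$ for all $k$, and $G_k\le\varepsilon G_0$ once $k\ge C(K_0^2+\log(1/\varepsilon))$. This bound has the best possible order (Theorems 1 and 3).
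- For a $C^2$ function and a start sufficiently near $p^*$, we have $G_k\le CV_k$ and $G_{k+M}\le G_k/2$ for all large $k$ (Theorem 2).

Two ideas come from [5]. Thin triangles see a parabolic model of $f$, and they can be measured by a flatness of the form area/width³. The argument of [5] relies on the area never increasing. Expansions destroy this, and they can restore the thin shapes that permit many contractions. We show that restoring such a shape costs at least as many expansions as it permits contractions.

Section 2 derives a limiting form of the method for large $K$. Sections 3 and 4 analyze its contractions and expansions, and Section 5 balances them. The theorems are proved in Section 6. Numerical data are collected in the Appendix.

## 2 Basic estimates and a limiting form of the method

### 2.1 Basic estimates

The method commutes with affine changes of variables, so we work under the following assumption.

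**Assumption (H).** The function $f$ is $C^2$ on a disc $|p|\le10\varrho$, with $f(0)=0$, $\nabla f(0)=0$ and $\|\frac12\nabla^2f-I\|\le\delta$. The initial triangle is nondegenerate and lies in $|p|\le\varrho$.

Here $\delta$ is a small absolute constant. The letters $C$ and $c$ denote positive absolute constants. Since $G$ never increases, all trial points stay in the larger disc.

Expansion, reflection and contraction multiply $V$ by $2$, $1$ and $\frac12$. Reflection preserves the triangle up to congruence, and the two contraction points give congruent triangles. Define

$$J=G/V,\qquad \Gamma=4V\sqrt G\,/Z^{3/2},\qquad\text{so that}\quad (Z/V)^3=16J/\Gamma^2 .\tag{2}$$

We call $\Gamma$ the *flatness*. Put

$$u=\tfrac12(p_2-p_1),\quad d=p_3-\bar p,\quad \alpha=f_2-f_1,\quad\beta=f_3-f_2,\quad s=|d|^2-|u|^2,\quad g=\beta+\tfrac\alpha2-s .$$

Then $Z=3|u|^2+|d|^2$, and

$$f(p(\theta))-\tfrac12(f_1+f_2)=\theta g+\theta^2|d|^2-|u|^2+O(\delta Z).\tag{3}$$

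Up to this error, $f_r<f_1$ means $\beta>2s$, and $f_e<f_r$ means $g>3|d|^2$. Contraction means $\alpha+\beta\le2s$, or equivalently $|g|+\alpha/2\le s$.

**Lemma 1**

- (a) $cK\le J\le CK^3$ and $K_{k+1}\le CK_k$.
- (b) Steps E and R2 do not increase $K$. At a step R1 or C we have $D\le CZ$. A run of reflections multiplies $K$ by at most $C$.
- (c) A step E or C lowers $f_1+f_2+f_3$ by at least $cZ$. A run of reflections starting at iteration $k$ has at most $CJ_k$ steps.
- (d) Reflection, expansion and contraction multiply $\Gamma$ by at most $1$, $2$ and $4$.

*Proof* (a) We have $D+Z\le CG$. Taylor's formula along the sides gives $|\nabla f(p_1)|\le CK\sqrt Z$, so $G\le CK^2Z$. The last claim follows from (3).

(b) An expansion replaces $Z$ by $Z+3|d|^2$. It replaces $D$ by $2D-\alpha/2+3|u|^2-6|d|^2+O(\delta Z)$. Hence $D+2Z$ at most doubles. Step R2 replaces $D$ by $\alpha$. The other claims follow from the step conditions.

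(c) Ignore errors $O(\delta Z)$. A contraction gains at least $|d|^2/4$, and $|d|\ge|u|$. An expansion gains at least $2g$, and $g\ge\max(3|d|^2,-s)$. The triangles of a run of reflections are distinct tiles of one lattice tiling, and they lie in a disc of area $O(G_k)$.

(d) $G$ does not increase. Expansion does not decrease $Z$, and contraction divides it by at most 4. □

### 2.2 Limit states

Consider a sequence of iterations, each from its own run under (H), such that $\delta\to0$, $K\to\infty$ and $D/Z$ stays bounded. Then $V/Z\to0$. Let $z$ be the coordinate along the longest side, and put $x=z(p_2)-z(p_3)$ and $y=z(p_1)-z(p_2)$.

Divide lengths by $\sqrt Z$ and differences of values by $Z$, and pass to a subsequence. The limit $(x,y;\beta,\alpha)$ is called a *state*. We may multiply $(x,y)$ by any nonzero number and $(\beta,\alpha)$ by its square.

Limits can also be taken at later iterations, as long as only boundedly many expansions and contractions intervene. The number of reflections is unrestricted, by Lemma 1(b). Along finitely many consecutive steps, the limit of $f$ is $z^2$ plus an affine function of the barycentric coordinates.

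With $b=x+y/2$ we have $s=x(x+y)$ and $Z=x^2+xy+y^2$. The steps take the following form, where either choice is possible at a tie.

| Step | Condition | New state |
|---|---|---|
| E | $\beta\ge2s$ and $\beta+\frac\alpha2\ge4s+\frac34y^2$ | $(y,\,2x+\frac y2;\ \alpha,\ 2\beta+\frac\alpha2-6s-\frac34y^2)$ |
| R1 | $\beta\ge2s$ and $\beta+\frac\alpha2\le4s+\frac34y^2$ | $(y,\,x;\ \alpha,\ \beta-2s)$ |
| R2 | $\beta\le2s\le\alpha+\beta$ | $(x+y,\,-x;\ \alpha+\beta-2s,\ 2s-\beta)$ |
| C | $\alpha+\beta\le2s$ | see Section 3 |

The second condition for E says $g\ge3b^2$.

Along the longest side the derivative of $f$ is $O(\sqrt Z)$. Across it the derivative therefore has size $2\sqrt G(1+o(1))+O(\sqrt Z)$. In the limit this gives

$$\Gamma=A/Z^{3/2},\qquad A=|x\alpha-y\beta+xy(x+y)|=|b\alpha-yg|.\tag{4}$$

In a fixed scale, $A$ is doubled by E, halved by C and unchanged by a reflection.

Write C1, C2 or C3 for a contraction whose new vertex becomes best, second or worst. Put $q=y^2+xy+\frac38x^2\ge0$. Depending on the step that produced it, a state satisfies

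$$\begin{array}{ll}
\text{E:}&\beta\le2\alpha+3y^2+3xy-\frac34x^2,\\
\text{R1:}&\alpha+\beta/2\le2q,\\
\text{R2:}&\alpha\le-2xy,\\
\text{C1:}&\alpha+\frac34\beta\le q,\\
\text{C2:}&\alpha\le\beta-2xy,\quad 3\beta\le\alpha+\frac32x^2-xy+\frac32y^2,\quad\text{hence }\beta\le\frac34(x-y)^2,\\
\text{C3:}&\beta+\alpha/2\le s .
\end{array}\tag{5}$$

Lines E and R2 say that the preceding state had $\beta\ge0$, and line R1 says that it had $g\le3b^2$. For the other lines, the quantity $g$ formed at the contracted vertex is $-\frac12|g|$ of the preceding state, and that state had $|g|+\alpha/2\le s$. Line C1 implies line R1.

The three $z$-values cut their range into gaps $l\ge m$, and $Z=l^2+lm+m^2$. The *shape* is $r=m/l$. We define it in the same way for an actual triangle. Put $\tau=|2b/y|$. There are three types of states:

- type M: $xy>0$, and we take $x,y>0$;
- type B: $(x,y)=(1,-t)$ with $0\le t\le1$;
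- type W: $(x,y)=(-t,1)$ with $0\le t<1$.

In type W the worst vertex is in the middle, and $A=t\alpha+\beta+t(1-t)\ge lm(l+m)$.

A run of reflections is *long* if its length tends to infinity along the sequence. Other runs preserve $\Gamma$ in the limit. A long run may lower it.

**Lemma 2** A long run has $r=0$ and begins with $\Gamma\le1$. If an expansion follows it, then it ends with $\Gamma\ge3/4$.

*Proof* Let $r>0$. In type M, step R1 lowers $D$ by $2s>0$, and R2 leads to type B. From type B every reflection leads to type W.

In type W the only reflection is R1. It requires $t\le\frac14$ or $t\ge\frac34$, and it leads to type B with $D\le\frac32-6t(1-t)$. If $t\le\frac14$, a contraction follows. If $t\ge\frac34$, step R2 leads to the case $t\le\frac14$, while two steps R1 lower $D$ by $2(1-t)^2$. So the run is finite.

Let $r=0$. Then $(x,y)$ is $(1,0)$, $(0,1)$ or $(1,-1)$.

- From $(0,1)$ a reflection leads to $(1,0)$ with the same $D$.
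- From $(1,0)$, step R1 requires $D\le8$, lowers $D$ by 2 and leads to $(0,1)$. Step R2 leads to $(1,-1)$.
- From $(1,-1)$, step R1 exchanges $\alpha$ and $\beta$. Step R2 leads to $(0,1)$ with $\alpha=0$, and one more reflection then forces a contraction.

Thus a long run consists of steps R1 at $(1,-1)$, apart from boundedly many initial steps and at most two final ones. At $(1,-1)$ we have $\Gamma=\alpha+\beta$, and two consecutive steps R1 give $\Gamma\le1$. An expansion at $(1,-1)$, or at $(0,1)$ with $\alpha=0$, requires $\Gamma\ge3/4$. □

## 3 The contraction steps

At a contraction $s\ge0$, so the worst vertex is an end point. We write L if the gap next to it is $l$, and S if that gap is $m<l$. The new gaps are

$$\text{L: }\Big\{\frac l2-\frac m4,\ m\Big\},\qquad
\text{S: }\Big(\frac{3l+2m}4,\frac{l-2m}4\Big)\text{ if }r\le\frac12,\qquad\Big(l,\frac{2m-l}4\Big)\text{ if }r\ge\frac12 .\tag{6}$$

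A *word* lists the letters E, L and S and omits reflections. Its *multiplier* is the factor by which it changes $\Gamma$ when no long run occurs.

By (4), a contraction requires $A\le2|b|s$. Hence $\Gamma\le2$ before it and $\Gamma\le8$ after it. For the letter S the requirement is

$$A\le A_1(l,m):=m(l+m)(l+2m).$$

The resulting bound for $\Gamma$ increases with $r$. It is below $0.249$, $0.427$ and $1.155$ at $r=0.204$, $\frac13$ and $1$.

The word SS also requires $A\le2A_1(l',m')$, where $l',m'$ are the gaps after the first S. The resulting bound for $\Gamma$ decreases on $[0,\frac12]$ and increases on $[\frac12,1]$.

| $r$ | 0.204 | 0.3 | 0.34 | 0.81 | 1 |
|---|---|---|---|---|---|
| SS requires $\Gamma<$ | 0.245 | 0.135 | 0.099 | 0.122 | 0.181 |

In particular, SS is impossible when $\Gamma\ge1/4$.

For $l=1$, the letter L ends with $Z=(4+4r+13r^2)/16$. Its multiplier decreases with $r$, and exceeds $3.14$, $2.68$, $2.63$, $2.38$ and $1.727$ at $r=\frac13$, $0.48$, $0.5$, $0.6$ and $1$. The multiplier of S increases with $r$, and exceeds $0.84$ and $1.157$ at $r=0.204$ and $\frac12$.

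For a word beginning with S, scale the gaps after that letter to $(1,\rho)$. The initial $Z$ is $(7-2\rho+7\rho^2)/4$ if $r\le\frac12$, and $(7+16\rho+16\rho^2)/4$ if $r\ge\frac12$. Formula (6) gives the following table.

| Word | Final $Z$ | Final shape | The multiplier exceeds |
|---|---|---|---|
| SL | $\frac{4+4\rho+13\rho^2}{16}$ | $\frac{4\rho}{2-\rho}$ | 2.14 always; 3.06, 3.63, 3.84 for $r\ge0.19,\ 0.3,\ 0.34$ |
| SSL | $\frac{61-20\rho+52\rho^2}{256}$ | $\frac{4(1-2\rho)}{5+6\rho}$ | 2.48 |
| SSSL | $\frac{541+604\rho+532\rho^2}{4096}$ | $\frac{4(1+6\rho)}{21-2\rho}$ | 2.28 for $r\ge\frac14$; 2.46 for $\rho\le0.1$ |

Repeated letters S drive the shape toward that of McKinnon's example [7], where the multiplier is below 1. The next two lemmas limit such repetition.

**Lemma 3** Let $r<1/2$. The word SSS requires

$$A\ge A_3(l,m):=(l^2-4m^2)(5l-2m)/48 .$$

If SS occurs with $A=0$, then its two steps are consecutive. After the first we may take $f=z^2$ and vertices $-1,w,1$, where $\frac12\le w<1$.

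*Proof* Put $a=l/2$ and $b=a+m<2a$. After the first S we may place the vertices at $-a$, $b/2$ and $a$, with values

$$a^2-\eta,\qquad b^2/4-|g|/2,\qquad a^2+\eta,\qquad\text{where }|\eta|+|g|\le b^2-a^2 .$$

The gaps are $l'=a+b/2$ and $m'=a-b/2$, and $A/2=\big|a|g|+b\eta\big|$.

Here $D<2l'(l'+m')$, so a worst vertex at the end of the long gap is contracted by L. If the vertex $a$ is reflected, then $D$ does not increase, and the next worst vertex lies in the middle or at the end of the long gap. A second S therefore requires one of two things.

1. A state of type W occurs first. Then $A\ge2l'm'(l'+m')\ge A_3$.
2. The second S follows at once, and $\eta\ge0$.

If $A=0$, we get $\eta=g=0$, which proves the last assertion.

Now apply the same alternative between the second and third S. Case 1 there gives $A\ge33l^3/256>A_3$. Suppose that case 2 holds both times. At the second S,

$$g'=\tfrac12(3\eta+l'm'+|g|/2)-m'(l'+m').$$

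If $g'\le0$ and the contraction is to $p(\frac12)$, case 2 requires the old middle vertex to become worst. This means $\eta\ge l'm'+|g|/2$, which makes $g'>0$. Hence $g'\ge0$, that is, $3\eta+|g|/2\ge m'(l'+2m')$. It follows that

$$A=2a|g|+2b\eta\ge\tfrac23\,b\,m'(l'+2m')=A_3 .\qquad\square$$

A *group* is a word S$^n$L. It is *short* if $n\le2$, or if $n=3$ and the initial shape exceeds $1/4$. Otherwise it is *long*.

**Lemma 4** (a) A word S$^n$ has $n\le11$. It has $n\le10$ if $r\le\frac12$, and $n\le9$ if $0.233\le r\le0.81$.

(b) A long group ends with $0.345\le r\le0.591$ and $\Gamma\ge0.106$. If this final shape exceeds $0.49$, then $\Gamma\ge0.145$.

*Proof* (a) Start from gaps $(1,r)$ with $r\le\frac12$. If $n\ge11$, Lemma 3 applied at the ninth letter gives $A>0.3$, and $A>0.351$ when $r\ge0.18$ (see the Appendix). But the first two letters require $A<0.289$ when $r\le0.18$, and $A<0.343$ always.

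If $n\ge9$, the seventh letter gives $A>0.216$, and $A>0.238$ when $r\ge0.14$. Since $A_1(1,0.14)<0.205$ and $A_1(1,0.155)<0.235$, we have $n\le8$ for $r\le0.155$. The remaining claims follow by applying these bounds after the first letter.

(b) Suppose that letter number $n-2$ acts on gaps $(1,r)$ with $r\le\frac14$. The group ends with gaps $(61+46r,\,36-40r)/256$ and $A\ge A_3(1,r)/16$. This gives the claim. For the last part, note that a final shape above $0.49$ requires $r<0.1$.

Otherwise $n\ge4$, and letter number $n-3$ acts on $(1,r)$ with $r<0.1$. The inequality $A_3\le A_1$ gives $r>0.078$. The group ends with gaps $(229+30r,\,68+152r)/1024$ and $A\ge0.003$. Its final shape is in $[0.345,0.359]$, and $\Gamma>0.14$. □

## 4 The expansion steps

A *block* is the stretch between two consecutive contractions, when that stretch contains an expansion. In this section all states belong to a block, and boundedly many of its expansions precede them. We write $\Gamma'$ for the flatness after an expansion.

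### 4.1 General formulas

At an expansion, (4) gives

$$A\ge3|y|b^2-|b|\alpha,\qquad\text{and}\qquad A\ge3|y|b^2+|b|\alpha\quad\text{if }by\le0 .\tag{7}$$

In the second case $\Gamma'\ge12\tau^2(3+4\tau^2)^{-3/2}$. For type B this gives $\Gamma'>0.26$ if $t\ge0.31$, and $\Gamma'>0.57$ if $t\ge\frac23$. For type W with $t\ge\frac14$ we have $\Gamma'\ge\frac38$. This follows from (7) when $t\ge\frac34$, and from $A\ge t(1-t)$ otherwise.

The multipliers of E and, for $\tau\le\frac32$, of EL are

$$2\Big(\frac{3+\tau^2}{3+4\tau^2}\Big)^{3/2}\qquad\text{and}\qquad\Big(\frac{16(3+\tau^2)}{21-36\tau+52\tau^2}\Big)^{3/2}.\tag{8}$$

The second exceeds $2.27$, $1.8$ and $1.2$ for $\tau\le1$, $\tau\le1.12$ and $\tau\le1.36$.

In type W we have $\tau\le1$, so the multiplier of E exceeds $0.86$. It is below 1 only if $\tau>0.85$. In that case a following expansion from type W has $\tau<\frac12$ and multiplier above $1.46$. With Lemma 2 we obtain this rule.

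> **(W)** Suppose that a succession of expansions from type W starts with flatness $\Gamma$. Either it ends with flatness above $0.86\,\Gamma$, or $\Gamma<1.163$ and it ends with flatness above $0.64$.

Consecutive expansions obey a linear recurrence with roots $\lambda=(1+\sqrt{33})/4$ and $-\mu=(1-\sqrt{33})/4$, as in [2, Example 1]. For all integers $j$ define

$$F_0=0,\quad F_1=1,\quad F_{j+2}=\tfrac12F_{j+1}+2F_j,\qquad y_j=F_j-2tF_{j-1}.$$

Let $X_0=(-t,1;\beta,\sigma)$ with $0\le t\le\frac14$, and let $A$ refer to $X_0$. The states joined to $X_0$ by consecutive expansions, forward or backward, are $X_j=(y_j,y_{j+1};\beta_j,\beta_{j+1})$. Since $f-z^2$ is affine,

$$\beta_j=y_j(\sigma-z_j-z_{j+1})+2F_{j-1}A,\qquad z_1=-\tfrac12,\quad z_{j+1}=z_j+y_j .\tag{9}$$

If two expansions immediately precede $X_0$, then $\beta_{-2}\ge0$ gives

$$A\ge(\tfrac29+t)(\sigma+c_t),\qquad c_t=\tfrac{15}8-\tfrac{33}{16}t .\tag{10}$$

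### 4.2 The three types

Put $\psi(t)=\frac{33}{32}t^2+\frac{117}8t-\frac{15}8$.

**Lemma 5** Let $X=(1,-t;\beta,\alpha)$ with $0\le t<\frac23$.

(a) If $X$ follows R2, then $\beta+\alpha/2\le\max\{2(1-t),\psi(t)\}$. If $\beta+\alpha/2>2(1-t)$, then the step before R2 was an expansion from type M. We then call $X$ *exceptional*.

(b) Suppose that $X$ performs E. Then one of the following holds:

- $X$ is exceptional and $t>0.31$;
- $X$ follows E, and $\Gamma'\ge0.475$;
- $X$ follows C2, $t\ge\frac13$ and $\Gamma'>0.57$.

*Proof* (a) The preceding state is $Y=(t,1-t;2t-\alpha,\alpha+\beta)$. If $Y$ does not follow E, the relevant line of (5) gives $\beta+\alpha/2\le2(1-t)$.

Otherwise $Y$ comes from $Y'=(x_0,t;\beta',2t-\alpha)$, where $x_0=\frac12-\frac34t$, and

$$\beta+\alpha/2=2\beta'+(2t-\alpha)-t-6x_0(x_0+t)-\tfrac34t^2 .$$

If $Y'$ follows E, then (5) bounds this by $\psi(t)$.

Suppose that $Y'$ follows R1 or a contraction. Since $Y'$ performs E, the case C3 is impossible and C2 forces $x_0\le t$. In each remaining case line R1 of (5) holds. It gives the bound $\frac{65}{16}t^2+\frac94t-\frac34$, which is below $2(1-t)$ for $t\le0.4$ and below $\psi(t)$ for $t\ge0.4$.

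If $Y'$ follows R2, then $t=\alpha=0$. So $Y'$ has the form $(1,0;\cdot\,,0)$ and performs E. Consider the first such state in the block. It has $\beta\ge4$, so by (5) it follows R2. The cases already treated then give $\beta\le2$, a contradiction.

Finally, $\psi(t)>2(1-t)$ implies $t>0$, so that $Y'$ has type M.

(b) An expansion requires $\beta\ge2(1-t)$ and $\beta+\alpha/2\ge4(1-t)+\frac34t^2$. The first inequality excludes the origins R1, C1 and C3, and gives $t\ge\frac13$ after C2. After R2, part (a) gives $t>0.31$.

After E or C2, the second inequality and (5) give $\alpha\ge1.9-2t$. By (7), $A\ge1.9(1-t/2)$. The new $Z$ is $4-4t+\frac74t^2$, and the bounds follow. □

**Lemma 6** Let $X_0=(-t,1;\beta,\sigma)$ with $0\le t\le\frac14$ perform E. Then one of the following holds:

- (i) $\sigma\le1$ and $\Gamma\ge0.124$;
- (ii) $1<\sigma<2$ and $A\ge0.3$;
- (iii) the two preceding steps are expansions.

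In cases (ii) and (iii), $\Gamma'>0.259$.

Suppose also that $t<\frac14$ and that this is the last expansion of the block. If $\sigma\le1$, or if it is the only expansion of the block, then the next letter is L.

*Proof* We go through the possible origins of $X_0$. After R2, C1 or C3, (5) gives $\sigma\le1$. After C2 it gives $\sigma\le\beta+\frac12$ and $\sigma<1.7$.

After R1 the preceding state is $(1,-t;\sigma+2(1-t),\beta)$, and by (5) it follows R2 or E. In the first case Lemma 5(a) gives $\sigma\le1$. In the second, (5) gives $\beta>1$ and $\sigma<2$.

After E the preceding state is proportional to $(1,-t_0)$, where $t=t_0/(2-t_0/2)$ and $t_0\le\frac49$. Apply Lemma 5(b) to it. If it follows E, we have (iii). If it follows C2, then (5) gives $\sigma\le1$. If it is exceptional, then $t>0.168$ and

$$\sigma\le\frac{2\psi(t_0)-6(1-t_0)-\frac34t_0^2}{(2-t_0/2)^2}<1.96 .$$

In that case $\sigma>1$ implies $A\ge t(2-t)>0.3$.

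Let $\sigma\le1$ and $b=\frac12-t$. For $t\le0.07$, (7) gives $A\ge b(3b-1)>0.124$. For $t\ge0.07$, eliminate $\sigma$ between (7) and $A\ge t\sigma+t(1-t)$. This gives $A\ge2tb(\frac52-4t)>0.13$. Since $Z\le1$, (i) follows.

In case (iii), (10) gives $A>0.4$. The new $Z$ is at most $\frac74$, which proves the bound for $\Gamma'$.

For the last assertion we have $\sigma<2$. The new state is $(1,\rho;\sigma,\cdot)$ with $\rho=\frac12-2t>0$, and it performs L or R2. Step R2 requires $2A\ge(1+\rho)(2+\rho-\sigma)$. A subsequent S requires $2A\le\rho(1+\rho)(1+2\rho)$. Together these give $\sigma\ge\frac32$ and $A\le\frac34$. But a first expansion with $\sigma\ge\frac32$ follows C2, and then $A\ge\beta\ge1$. □

**Lemma 7** Consider an expansion from type M.

(a) If it immediately follows a contraction, then $\Gamma\ge\frac14$, $\tau\le1.36$, and the next step is L. If that contraction is S, then $\tau\le1.12$ and the multiplier of this S exceeds 1.

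(b) Otherwise it is the last of consecutive steps E$^k$ ($k\ge2$) or E$^k$ R1 E ($k\ge1$), starting at a state $X_0$ with $t<\frac14$ and $\sigma\ge2$. The string E R1 E ends with $\Gamma'>0.28$. For $k\ge2$ the string E$^k$ R1 E ends with $\Gamma'>0.24$ and shape above $0.35$.

*Proof* A state of type M cannot follow R2. Suppose that it follows a contraction and has $\beta\ge2s$. Then (5) gives $x\le y$ and $\alpha\le y^2$. After E or R1, the next state therefore has $\beta<2s$.

If the step is E, then (5) gives $x\le0.18y$ after C1, and $x\le0.06y$ after C2. In the first case the contraction was L. In the second it was S, and it started from $\frac34(x+y)^2+(y-x)^2>2^{2/3}Z$. The new $D$ is at most $\frac{23}{12}y^2$ and the new $2s$ is at least $3y^2$, so L follows. Finally, (7) and $\alpha\le y^2$ give $\Gamma\ge\frac14$. This proves (a).

Now suppose that a state of type M follows R1 and performs E. By (5),

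$$\alpha\le\tfrac{13}6y^2-\tfrac53x^2,\tag{11}$$

so again the next state has $\beta<2s$. Moreover R1 R1 E is impossible in type M, since two steps R1 restore $(x,y)$ and lower both $\alpha$ and $\beta$.

Tracing the steps backward now gives the strings in (b). The state $X_1=(1,\rho;\sigma,\cdot)$ performs E or R1, so $\sigma\ge2$. By Lemma 6, (10) holds and $A>0.74$ at $X_0$. The string E R1 E multiplies $A$ by 4 and ends with $Z\le4.75$, which gives $\Gamma'>0.28$.

For E$^k$ R1 E with $k\ge2$, the last expansion has $y/2\le x\le1.15y$. This gives the bound on the shape, and $\tau\ge2$. By (7) and (11),

$$\Gamma'\ge\frac{2\tau(5\tau-7)(\tau+3)}{3(3+4\tau^2)^{3/2}}>0.24 .\qquad\square$$

### 4.3 Strings of expansions

Only the strings E$^k$ can make the flatness very small. We now bound their cost. Put $\kappa=1.225$.

**Lemma 8** Suppose that the last expansions of a block form a string E$^k$ as in Lemma 7(b). Let $e$ be the number of expansions in the block, and let $\Gamma$ and $r$ refer to $X_k$. Then $e\ge k+2$, and:

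- for $k\le4$, $\Gamma>0.26$;
- for $k=5$, $\Gamma>0.2$ and $r>0.79$;
- for $k=6$, $\Gamma>0.14$ and $0.38<r<0.49$;
- for $k\ge7$, $0.47<r<0.8$ and $\kappa^e\Gamma>2.6$.

*Proof* Lemma 6(iii) holds, so $e\ge k+2$. The bounds on $r$ follow by iterating $\phi\mapsto\frac12+2/\phi$ from $y_2/y_1\in(0,\frac12]$.

Let $A$ refer to $X_0$. Define $\omega_2=\frac54$, $\omega_{k+1}=\frac14+1/(2\omega_k)$ and

$$\ell_k=\tfrac{17}6y_{k+1}+\tfrac{29}{12}y_k-\tfrac{11}{24}+\tfrac{29}{48}t .$$

By (9), the condition $g\ge3b^2$ at the $k$th expansion reads $\sigma+c_t+A/(\omega_k-t)\ge\ell_k$. Hence any inequality $A\ge\chi(\sigma+c_t)$ implies

$$A\ge\frac{\ell_k}{1/\chi+1/(\omega_k-t)},\qquad\text{while}\qquad\Gamma=\frac{2^kA}{Z(X_k)^{3/2}}.\tag{12}$$

By (10) we may always take $\chi=\frac29+t$.

*Looking further back.* Let $k\ge4$. At the fourth expansion, (12) gives $A>3.72$. This lower bound is a product of positive linear functions of $t$, so it suffices to check $t=0$ and $t=\frac14$. Consequently the flatness exceeds $8$, $14$ and $8$ at $X_{-2}$, $X_{-3}$ and $X_{-4}$, whenever these states occur.

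A state with flatness above 8 cannot follow a contraction. Nor can it follow R1, because there $0\le g\le3b^2$ and $\alpha/2\le g-s$, so (4) gives flatness at most 5.

The state $X_{-2}$ cannot follow R2, since (5) would then prevent the expansion at $X_{-1}$. So $X_{-3}$ occurs, and there are three cases. In each we give a value of $\chi$ and an upper bound $Z_*$ for $Z$ at an earlier state of the block.

1. $X_{-3}$ and $X_{-4}$ both follow E. Then $\beta_{-4}\ge0$ allows $\chi=\frac{34}{89}+t$. Take $Z_*=Z(X_{-5})$.
2. $X_{-3}$ follows E and $X_{-4}$ follows R2. Then $\beta_{-3}\le2|y_{-4}|y_{-3}$. With $\sigma\ge2$ this allows $\chi=1$. Take $Z_*=Z(X_{-3})$.
3. $X_{-3}$ follows R2. If $|y_{-2}|<\frac23y_{-3}$, Lemma 5(a) and (5) would bound its flatness by 11. Hence $t\ge\frac6{37}$, and we keep $\chi=\frac29+t$. The preceding state has type M and flatness above 8, so it follows E. Before that expansion, $Z\le Z_*:=y_{-2}^2$.

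In all cases $\chi\ge0.38$.

*The cases $k\le6$.* Use $\chi=\frac29$ for $k\le3$ and $\chi=0.38$ otherwise. The bound (12) for $\Gamma$ is then a positive linear function of $t$ divided by a convex one. Its minimum is at $t=0$ or $t=\frac14$. The Appendix lists these values.

*The case $k\ge7$.* Here $1.26\le y_{k+1}/y_k\le2.09$ and $\omega_k\ge0.79$. With $T=y_{k+1}+\mu y_k=(1-\mu t)\lambda^k$ we get

$$\ell_k\ge2.43\,T,\qquad Z(X_k)\le0.696\,T^2,\qquad A\ge PT,\qquad P:=\frac{2.43}{1/\chi+1/(0.79-t)} .$$

The block starts with flatness at most 8, and each expansion at most doubles it. Applied at the earlier state chosen above, this gives $2^e\ge2^kA/(8Z_*^{3/2})$. Since $\kappa>2^{0.292}$ and $(2\lambda)^{1.292}>1.0032\,\lambda^3$,

$$\kappa^e\Gamma\ge0.938\cdot1.0032^k\cdot P^{1.292}(1-\mu t)^{-1.708}Z_*^{-0.438}.$$

The logarithmic derivative of $Z_*$ in $t$ is below $3.2$ in cases 1 and 2, and below $5.3$ in case 3. In each case it is below $4.6/(1-\mu t)$, so the product of the last two factors increases with $t$.

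The smallest $P$ occurs at $t=0$, $\frac14$ and $\frac6{37}$ in the three cases. The product of the last three factors is therefore at least $2.75$, $2.79$ and $2.72$, respectively. Finally, $0.938\cdot1.0032^7\cdot2.72>2.6$. □

## 5 The balance of contractions and expansions

We return to actual runs. Put $\nu_k=\frac45\log_2G_k-\log_2V_k$. A contraction raises $\nu$ by at most 1, an expansion lowers it by at least 1, and a reflection does not raise it. For a fixed final iteration $N$ define

$$U(k)=\Big\lceil\max_{k\le j\le N}(\nu_j-\nu_k)\Big\rceil,\qquad h(\Gamma)=\min\{i\in\mathbb Z,\ i\ge0:\ 1.72^i\,\Gamma>2.01\}.$$

Thus $h\le1,2,3,4$ when $\Gamma>1.169,\ 0.68,\ 0.396,\ 0.23$, respectively.

**Proposition 1** For every $e_0$ and $\gamma>0$, the following holds if $\delta$ is small enough and $K_*$ is large enough. Let iterations $k_0<N$ be contractions. Suppose that $K\ge K_*$ and $\Gamma\ge\gamma$ on $[k_0,N]$, and that every block there has at most $e_0$ expansions. Then each iteration in $[k_0,N]$ that performs or follows a contraction satisfies:

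- **(I)** If $\Gamma>\frac14$ or $r<\Gamma/2$, then $U\le h(\Gamma)$.
- **(II)** If $r\ge0.34$, then $U\le5$ in each of these cases: $r\le0.495$ and $\Gamma\ge0.105$; $r\le0.6$ and $\Gamma\ge0.14$; $\Gamma\ge0.19$.
- **(III)** If $\Gamma\le\frac14$, then $\kappa^U\Gamma\le6.43$. If also $r\in I:=[0.3,0.81]$, then $\kappa^U\Gamma\le3.13$.

*Proof* Suppose not. Take counterexamples with $\delta\to0$ and $K_*\to\infty$, and in each take the last iteration at which a statement fails. Pass to limit states. We may use (I)–(III) at all later iterations.

Each argument below involves boundedly many letters. The numerical comparisons have slack, so they carry over from the limit to the sequence. If a word is cut off at $N$, the remaining value of $U$ is zero and the bounds still hold.

*Step 1: the shape $r=0$.* Suppose that the next letter from a state with $r=0$ is a contraction. It is L, because $\Gamma\ge\gamma$. Suppose that the intervening reflections divide $\Gamma$ by a factor in $[1.55^i,1.55^{i+1})$. By (2) they lower $\nu$ by at least $\frac85\,i\log_21.55\ge i$. After L we have $r=0$ and flatness above $2.58\,\Gamma/1.55^i$. So (I) gives

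$$U\le1+h(2.58\,\Gamma).\tag{13}$$

By Lemma 2, this covers every long run that precedes a contraction.

*Step 2: blocks.* Let $X$ be the state after the last of the $e$ expansions of a block. We claim that

$$U(X)\le\max(e,5),\qquad\text{and }U(X)\le e\text{ if the block has an expansion from type B}.\tag{14}$$

If $X$ has flatness $\Gamma>\frac14$, then $U(X)\le h(\Gamma)\le4$, by (I) or (13). This applies when the last expansion is from type B.

It also applies when the last expansion is from type W, except in Lemma 6(i) with $t<\frac14$. In that case, and in Lemma 7(a), the next letter is L, and by (8) it ends with flatness above $0.28$. Hence $U(X)\le5$.

In the situation of Lemma 7(b) we have $U(X)\le e$, for these reasons.

- After E R1 E, and after E$^k$ with $k\le4$, we have $U(X)\le4\le e$.
- After E$^k$ R1 E with $k\ge2$, and after E$^5$ or E$^6$, (II) gives $U(X)\le5\le e$.
- After E$^k$ with $k\ge7$, either (I) applies, or (III) and Lemma 8 give $\kappa^{U(X)-e}<3.13/2.6<\kappa$.

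This proves the first part of (14), and the second part when $e\ge5$.

Let $e\le4$, and suppose that the block has an expansion from type B. An expansion from type M can then only be the fourth, a case just treated. So we may assume there is none, and hence no exceptional state. By Lemma 5 and (W), $X$ has flatness above $0.4$, so $U(X)\le3$. It remains to treat $e\le2$.

Suppose that the first expansion is from type B. It leads to type W with $\frac2{11}\le t\le\frac23$ and flatness above $0.57$, so $A>0.41$. Step R1 would require $A\le\frac34-3t(1-t)<0.31$. Hence a second expansion follows, with multiplier above $1.26$, and $U(X)\le2=e$.

Suppose that only the second expansion is from type B. Then $X$ has type W and does not expand, so $r\le\frac13$. Its flatness is at least $0.475$, which excludes S. Therefore $U(X)\le1+h(2.58\cdot0.475)=2$. This proves (14).

In particular, $U\le4$ at the start of any block.

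*Step 3: proof of (I).* Write $h=h(\Gamma)$, and first let $\Gamma>\frac14$.

If the next letter is L, then $h\ge1$. The multiplier exceeds $1.72$, also in the sense of (13). So $U\le1+(h-1)$.

If a block comes next, we need $U(X)\le e+h$. By (14) and Lemma 7, two cases remain. In the case of Lemma 7(a), the word EL increases $\Gamma$, which suffices. If all expansions are from type W, then (W) shows that $h$ increases by at most 1. This suffices unless $X$ has flatness at most $\frac14$. In that case $h=4$, and (14) suffices.

If the next letter is S, then $h\ge2$ and $r>0.204$, and SS is impossible. The multiplier of SL exceeds $1.72^2$. So does the factor $1.157\cdot2.58$, which replaces it when (13) is needed.

For S followed by a block, we need $U(X)\le e+h-1$. This holds by (14) if the block has an expansion from type B. Otherwise, for $e\ge2$, the argument with (W) applies again, because $0.84\cdot0.86>1/1.72$.

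For $e=1$, the expansion starts with $r\le\frac13$, and the next letter is L:

- for type M, by Lemma 7(a);
- for type W with $t<\frac14$, by Lemma 6;
- for $\frac34<t<1$, because (7) gives $2A\ge6b^2>4|b|(4b^2-\frac14)$, and the last quantity is $A_1$ for the new gaps;
- for $t=\frac14$ or $\frac34$, because the new shape is 0.

By (8), the multiplier of SEL exceeds $1.8$. When (13) is needed, the factor is at least $0.84\cdot1.46\cdot2.58$. If a long run precedes E, then EL ends with flatness above $1.7$. In each case $h$ drops by at least 1, as required.

Finally, let $\Gamma\le\frac14$ and $r<\Gamma/2$. Then S is impossible. The letter L preserves the inequality $r<\Gamma/2$ and lowers $h$, or (13) applies. A block gives $U\le4\le h$.

*Step 4: proof of (II).* The hypotheses exclude SS. After L the flatness exceeds $\frac14$, so $U\le1+4$. After SL it exceeds $0.4$, so $U\le2+3$. If $r=\frac12$, use (13) and $0.14\cdot1.157\cdot2.58>0.4$. If a block follows, directly or after S, then $U\le1+4$.

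*Step 5: proof of (III).* Put $\Phi=\kappa^U\Gamma$. Two situations are immediate. If L occurs at $r=0$ after at most one S, then (13) gives $\Phi<1.5$. If one or two short groups lead to flatness above $\frac14$, then $U\le12$ and $\Phi<2.9$. We leave these aside.

A short group of length $i$ has multiplier above $\kappa^i$. Hence $\Phi$ before it is at most $\Phi$ after it.

Call S$^n$ *terminal* if it begins a long group, is followed by a block, or is cut off at $N$. Then $U\le n+6$, by Lemma 4(b), (II) and Step 2. For $n\le1$ this gives $\Phi<1.1$. For $n\ge2$, Lemma 4(a) and the bounds for SS give

$$\Phi\le\tfrac14\kappa^{16}<6.43\quad(r\le\tfrac12),\qquad \Phi\le0.181\,\kappa^{17}<5.8\quad(r\ge\tfrac12),\qquad\Phi\le0.135\,\kappa^{15}<2.9\quad(r\in I).$$

This proves the first bound in (III).

For the second, let $r\in I$ and let the first group be short. If it ends in the interior of $I$, we are done. This happens for L with $r\ge0.48$, for SSL, and for SSSL with $\rho\ge0.1$. For L with $r<0.48$ we have $\Phi\le6.43\kappa/2.68<3$. For SL we have $\Phi\le6.43\kappa^2/3.63<3$.

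There remains SSSL with $\rho<0.1$. Its multiplier exceeds $2.46$, and it ends with a shape in $[0.19,0.31]$. If L or SL follows, then

$$\Phi\le6.43\,\kappa^6/(2.46\cdot3.06)<3 .$$

If SSL or a short SSSL follows, it ends in the interior of $I$.

Suppose that a terminal S$^n$ follows, so that $U\le n+10$. For $n\le1$ this suffices. For $n\ge2$, apply the requirement for SS at the start of both groups. In the scale of the table in Section 3, the initial state has $Z\ge\frac{12}7$ and

$$A\le\min\Big\{2\rho(1+\rho)(1+2\rho),\ \frac{(21-2\rho)(13-50\rho)(97-58\rho)}{2^{17}}\Big\}<0.1481 .$$

For the last inequality, use the first term when $\rho\le0.062$ and the second otherwise. If $\rho\ge0.04$, then $n\le9$ and $\Phi\le0.066\,\kappa^{19}<3.13$. If $\rho\le0.04$, then $n\le10$ and $\Phi\le0.041\,\kappa^{20}<2.4$. □

## 6 The convergence theorems

### 6.1 Two lemmas on large $K$

In both lemmas $\delta$ is sufficiently small and $K_*$ sufficiently large.

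**Lemma 9** If $K\ge K_*$ on $[j,k]$ and none of the iterations $j,\dots,k-1$ is a contraction, then $K_k\le CK_j$.

*Proof* We claim that there are $\gamma_0>0$ and $e_1$ with this property: after a step R1 with $\Gamma<\gamma_0$ and $K\ge K_*$, at most $e_1$ expansions occur before the next contraction.

Otherwise we obtain a limit with $\Gamma=0$, infinitely many expansions and no contraction. By Lemma 2 it contains no long run. Since $A=0$, the limit function is $z^2$ plus a constant, for a suitable origin. Each expansion lowers the sum of the values by at least $cZ$, and $Z$ does not decrease. This is impossible.

On $[j,k]$ the quantity $J$ does not increase. At a step R1 with $\Gamma\ge\gamma_0$, (2) and Lemma 1 give $K^3\le CJ\le CK_j^3$. After the last such step, or after $j$ if there is none, $K$ does not increase until the next R1. From then on there are at most $e_1$ expansions and $e_1+1$ runs of reflections. □

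**Lemma 10** There is $\gamma_1>0$ with the following property. Starting at a contraction with $\Gamma<\gamma_1$ and $K\ge K_*$, the first ten letters are contractions. For some $i\le9$, the first $i$ of them multiply $Z/V$ by at most $0.995$.

*Proof* By compactness it suffices to obtain the factor $0.992$ in a limit with $\Gamma=0$. The results of Section 4 show that the first expansion of a block has positive flatness, so no expansion occurs. By Lemma 3 the possible groups are L, SL, SSL and, for $r\ge\frac12$ only, SSSL.

Section 3 bounds their factors for $Z/V$ by $\frac78$, $0.954$, $\frac{61}{56}$ and $\frac{541}{448}$. The factor of SL is at most $0.753$ when $r\ge0.19$.

Consider SSL with $r<\frac12$, or SSSL. Lemma 3 applies to the last two letters S. So we have $f=z^2$ and vertices $-1,w,1$, and the vertex $1$ is contracted next. The following steps are forced, and their new vertices are

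$$\frac{1+w}4,\qquad\frac{5w-7}{16},\qquad-\frac{5w+9}{64}.$$

These are the letters S, L and S, and the next step is L. Thus the group is followed by SL, starting from the shape $(12w-4)/(11-w)>0.19$. The combined factor is below $0.91$.

Consider SSL with $r\ge\frac12$. If $\rho\ge0.05$, its factor is below $0.96$. Otherwise it ends with a shape in $[0.67,0.8]$. From there each of L, SL, SSL and SSSLSL has factor below $0.91$, and $\frac{61}{56}\cdot0.91<0.992$. □

### 6.2 The triangles do not degenerate

**Theorem 1** There are absolute constants $\delta,C,c>0$ such that, under (H), all $j\le k$ satisfy

$$K_k\le CK_j,\qquad J_k\le C\max\big\{1,\ K_j^3\,(G_k/G_j)^c\big\}.$$

*Proof* We choose $K_*$ below. It suffices to treat intervals on which $K\ge K_*$. Otherwise we restart at the last iteration with $K<K_*$ and use Lemma 1(a) and $K_j\ge1$.

Call a contraction with $\Gamma\ge\gamma_1$ an *anchor*. At an anchor, $K^3\le CJ$ by (2).

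Suppose that no anchor lies strictly between $j$ and $k$. Let $n$ and $e$ count the contractions and expansions among iterations $j,\dots,k-1$. Lemmas 9 and 10 give $K_k\le C\theta^nK_j$ with an absolute $\theta<1$. Hence

$$J_k\le C\theta^{3n}K_j^3\qquad\text{and}\qquad J_k=2^{n-e}J_j\,\frac{G_k}{G_j}\le C\,2^{n-e}K_j^3\,\frac{G_k}{G_j}.$$

Choose $c\le\frac15$ with $\theta^{3(1-c)}\le4^{-c}$. The weighted geometric mean of the two bounds gives

$$K_k\le CK_j,\qquad J_k\le CK_j^3\,\big(2^{-n-e}G_k/G_j\big)^c .\tag{15}$$

Call the interval between two consecutive anchors *brief* if $n+e\le e_0$. On a brief interval $\Gamma\ge\gamma_14^{-e_0}$, by Lemma 1(d). So Proposition 1 applies to any succession of brief intervals, from an anchor $a$ to an anchor $a'$.

Statements (I) and (III) give $U(a)\le U_0$, where $U_0$ depends only on $\gamma_1$. Therefore

$$J_{a'}\le2^{U_0}J_a\,(G_{a'}/G_a)^{1/5}.$$

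On an interval between consecutive anchors that is not brief, (15) gives

$$J_{a'}\le C\,2^{-ce_0}J_a\,(G_{a'}/G_a)^c .$$

Neither $U_0$ nor this $C$ depends on $e_0$. Fix $e_0$ so that $C\,2^{U_0-ce_0}\le1$, and then fix $K_*$ and $\delta$ by Proposition 1.

Each interval that is not brief now compensates for the brief intervals before it. Hence $J_{a'}\le2^{U_0}J_a(G_{a'}/G_a)^c$ for any two anchors $a<a'$. Applying (15) before the first anchor and after the last proves both claims. □

### 6.3 Linear convergence

**Theorem 2** There are absolute constants $C$ and $M$ with the following property. Let $f$ be a $C^2$ function of two variables near $p^*$, with $\nabla f(p^*)=0$ and $\nabla^2f(p^*)$ positive definite. From every nondegenerate triangle in a sufficiently small neighborhood of $p^*$, all vertices converge to $p^*$. For all large $k$,

$$G_k\le CV_k\qquad\text{and}\qquad G_{k+M}\le\tfrac12G_k .$$

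*Proof* After an affine change of variables and subtraction of a constant, (H) holds. By Theorem 1, $J$ has an upper bound $\bar J$.

Since $Z\ge V$, Lemma 1(c) shows that $G$ is halved after at most $C\bar J$ expansions and contractions. Each run of reflections has at most $C\bar J$ steps. So $G$ is halved within $C\bar J^2$ iterations, and $G_k\to0$.

Theorem 1 now gives $J_k\le C$ for large $k$, and the same count gives $M$. □

*Remark 1* Since $V\le Z\le CG$ always holds, these three quantities are eventually comparable. In the Hessian metric the angles are then bounded below, and the distance to $p^*$ is at most $C$ times the diameter. In the notation of [2], the products $C_1\cdots C_k$ along such a run have bounded condition numbers and decay geometrically.

### 6.4 The complexity on quadratics

**Theorem 3** There are absolute constants $C,c>0$ such that the following holds for every strictly convex quadratic on $\mathbb R^2$ and every $0<\varepsilon\le\frac12$.

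(a) From every nondegenerate triangle, $G_k\le\varepsilon G_0$ whenever $k\ge C\,(K_0^2+\log(1/\varepsilon))$.

(b) For every $\bar K\ge14$ there is a triangle with $K_0\le\bar K$ for which $G_k\le\varepsilon G_0$ requires $k\ge c\,(\bar K^2+\log(1/\varepsilon))$.

*Proof* We may take $f=|p|^2$.

(a) Count the iterations in the band $2^{-i-1}<G/G_0\le2^{-i}$. Together they lower $f_1+f_2+f_3$ by at most $3\cdot2^{-i}G_0$.

Suppose that $Z\le G/100$, so that $|\bar p|\ge c\sqrt G$. We have $g=2\bar p\cdot d$, $\alpha=4\bar p\cdot u$ and $V=|\det(u,d)|$. Hence

$$|g|+\alpha\ge cV\sqrt{G/Z}\ge cG\,(JK)^{-1/2}.$$

Every step other than R2 lowers the sum of the values by at least $c(|g|+\alpha)$. At most five steps R2 occur in a row, because they visit distinct tiles around the best vertex.

Suppose that $Z>G/100$, so that $J\le100K$. The band contains at most $C$ expansions and contractions of this kind. Once a run of reflections satisfies $Z>G/100$, it continues to do so, and it ends within $CJ$ steps.

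So the band contains at most $C\max(JK)^{1/2}$ iterations, with the maximum taken over the band. By Theorem 1 and $K\le CJ$, this is at most $C(1+K_0^2\,2^{-ci/2})$. Summing over $i\le\log_2(1/\varepsilon)$ proves (a).

(b) Put $a=7/\bar K$ and $v_j=((-1)^ja,\ 1-ja^2)$. Start from $v_0,v_1,v_2$. Then $V_0=2a^3$ and $D_0+2Z_0\le14a^2$, so $K_0\le\bar K$.

For $ja^2\le\frac14$, the worst of $v_j,v_{j+1},v_{j+2}$ is $v_j$. Its reflection is $v_{j+3}$, which is better than all three. The expansion point is rejected, since

$$f_e-f_r=3a^2-3a^2\big(1-(j+\tfrac{15}4)a^2\big)>0 .$$

For these $j$ we have $G_j>G_0/2$. Hence $k\ge\bar K^2/196$.

Also $\pi G_k\ge V_k\ge2^{-k}V_0$, which gives $k\ge\log_2(1/\varepsilon)-3\log_2\bar K-C$. The two bounds together prove (b). □

**Corollary 1** Let the Hessian of the quadratic have condition number $\kappa_H$. Start from a Euclidean equilateral triangle of side $\ell$ whose vertices lie within distance $\Delta$ of the minimizer. Then $C\big(\kappa_H(1+\Delta/\ell)^2+\log(1/\varepsilon)\big)$ iterations suffice.

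*Proof* By (1), $K_0\le C\sqrt{\kappa_H}\,(1+\Delta/\ell)$. □

## 7 Summary

On strictly convex quadratics in the plane, the standard Nelder-Mead method has worst-case complexity of order $K_0^2+\log(1/\varepsilon)$. The conditioning of the problem enters through an additive term and does not multiply $\log(1/\varepsilon)$. After an initial phase the triangle is well shaped in the Hessian metric, and its size is comparable to its distance from the minimizer. The same asymptotic behavior holds near any local minimizer of a $C^2$ function of two variables with positive definite Hessian.

The constants $C$, $M$ and $\delta$ were not computed, and the result for nonquadratic functions is local. The proof uses the congruence of a triangle with its reflection, which fails for simplices in higher dimensions.

## Appendix

*Data for Lemma 4.* Starting from $(1,r)$ with $r\le\frac12$, the seventh and ninth letters S act on the gaps

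$$\Big(\frac{1387+450r}{4096},\ \frac{225+262r}{4096}\Big),\qquad\Big(\frac{15707+5474r}{65536},\ \frac{2737+2022r}{65536}\Big).$$

The lower bounds for the initial $A$ are $64A_3$ and $256A_3$ at these gaps, and both increase with $r$. For the upper bound $0.343$, use $A\le r(1+r)(1+2r)$ when $r\le0.2025$, and $A\le(1-2r)(5-2r)/8$ otherwise.

*Data for Lemma 8.* The numbers $F_{-6},\dots,F_7$ are

$$-\tfrac{225}{2048},\ \tfrac{89}{512},\ -\tfrac{17}{128},\ \tfrac9{32},\ -\tfrac18,\ \tfrac12,\ 0,\ 1,\ \tfrac12,\ \tfrac94,\ \tfrac{17}8,\ \tfrac{89}{16},\ \tfrac{225}{32},\ \tfrac{937}{64}.$$

For $0\le t\le\frac14$ we have $Z(X_{-2})<0.2376$, $Z(X_{-3})<0.0991$ and $Z(X_{-4})<0.0928$. Formula (12) gives the following lower bounds.

| $k$ | $\chi$ | $A$ at $t=0$ | $\Gamma$ at $t=0$ | $A$ at $t=\frac14$ | $\Gamma$ at $t=\frac14$ |
|---|---|---|---|---|---|
| 2 | 2/9 | 1.344 | 0.329 | 0.974 | 0.487 |
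| 3 | 2/9 | 1.821 | 0.267 | 1.051 | 0.454 |
| 4 | 0.38 | 5.657 | 0.278 | 3.779 | 0.462 |
| 5 | 0.38 | 8.263 | 0.202 | 4.841 | 0.355 |
| 6 | 0.38 | 15.62 | 0.142 | 10.08 | 0.248 |

For $k\ge7$ the three cases use the following values.

| Case | Smallest $t$ | Lower bound for $P$ | Upper bound for $Z_*$ at the smallest $t$ |
|---|---|---|---|
| 1 | 0 | 0.6257 | 0.02477 |
| 2 | 0 | 0.8520 | 0.05958 |
| 3 | 6/37 | 0.5793 | 0.04675 |
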